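# A Sharp Window Threshold for Hierarchical Eigenportfolios in Gaussian Nested Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long an estimation window is needed to track the market out of sample when stocks are organized in nested sectors. The model is a known Gaussian factor tree with $b$ members per group and $N=b^L$ stocks. The loadings are unknown and independent, with mean square about $\theta/b$, where $\theta>1$. We let $b\to\infty$ with window length $T\sim\tau b$, uniformly in the depth $L$. On deep trees, and for $\tau>\tau_c=27\theta/(4(\theta-1)^3)$, the recursive eigenportfolio of eigenportfolios has a limiting $R^2$ against the market portfolio equal to the largest root of $x^2(1-x)=\theta/(\tau(\theta-1)^3)$. For centered truncated Gaussian loadings, no rule based on centered returns does better, and for $\tau<\tau_c$ every such rule has vanishing $R^2$. The optimal $R^2$ therefore jumps from $0$ to $2/3$ at a window length that does not depend on $N$. The vanilla eigenportfolio needs a window of order at least $N^{1-2\log\theta/\log b}$. For two levels and loadings of positive mean, we also compute the $R^2$ of the tensor eigenportfolio and find the window length below which it beats the recursive one.

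**Key words.** eigenportfolios, hierarchical principal component analysis, spike models, reconstruction on trees

**MSC codes.** 62H25, 62P05, 60B20

## 1. Introduction.

Avellaneda, Healy, Papanicolaou, and Papanicolaou (2022) explained why the top eigenvector of a correlation matrix gives a portfolio close to the market. Their theorem assumes one factor with eigenvalue of order $N$, residuals with bounded spectrum, and a window $T$ comparable to the number of stocks $N$. Their backtests, however, use 24 days for about 500 stocks. They find that a tensor construction based on sector labels is less sensitive to the window than the vanilla one, and they leave its analysis open.

Behind this is a basic question. Given a sector classification, how many days of returns are needed to find the market, and which construction makes the best use of them?

We answer this question exactly for a Gaussian tree of weak factors, which has the correlation structure that hierarchical principal component analysis (HPCA) postulates. The required window is set by the size of one group, however many stocks there are. It is attained by forming eigenportfolios recursively, which requires no tuning and no knowledge of the parameters. Keeping only one component per group thus reduces the required window from nearly $N$ to a constant.

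**1.1. Background.** The spike model transition is due to Baik, Ben Arous, and Péché (2005), Baik and Silverstein (2006), and Paul (2007). Diverging spikes are treated by Wang and Fan (2017). For a single spike with Gaussian priors, PCA is known to be asymptotically optimal (Miolane (2017)).

Nested factor models for equities appear in Tumminello, Lillo, and Mantegna (2007). The recursive use of first principal components is due to Kakushadze (2015) and Avellaneda (2020). The latter proposes trees with several layers and defers the analysis of out-of-sample tracking.

Two-stage PCA is also studied as a distributed method (Fan et al. (2019)). Baharav et al. (2025) compute its limiting accuracy for a fixed number of blocks. They show that optimally weighted pooled PCA dominates it when the blocks share their signal fully, and that two-stage PCA can be better when they do not. These results do not cover growing depth.

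With known loadings, the root of a deep tree can be estimated above the bound of Kesten and Stigum (1966), which here is $\theta>1$. For unknown positive loadings, Mossel, Roch, and Sly (2013) estimate the hidden states recursively from $O(\log^2N)$ samples, using fresh data at each level. They also learn the tree, which we take as given. Sly (2011) uses a scalar recursion at large degree to study the Potts model. Mossel (2016) proposes tree models as a way to separate layered methods from shallow ones.

**1.2. Contributions of this paper.** Our main results concern a regular tree with large groups, weak random loadings, and Gaussian returns that are independent over time (Condition 2.1).

Theorem 2.1 gives the out-of-sample $R^2$ of the hierarchical eigenportfolio for $\tau>\tau_c$. It is uniform in the depth, although the same window is reused at every level and the number of nodes is too large for a union bound. Theorem 2.2 is a matching bound over all rules that use centered returns, for centered Gaussian loadings. Together they give the exact threshold and show that the construction is asymptotically minimax over loading distributions. To our knowledge neither the threshold nor this optimality was known. Theorem 2.3 shows that vanilla PCA needs a polynomially long window.

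Section 2 contains the model and these theorems. Section 3 treats the tensor eigenportfolio, and section 4 concludes. The longer proofs are in the appendices.

## 2. Eigenportfolios in a nested market.

Consider a rooted tree of depth $L$ in which every internal node has $b$ children. The $N=b^L$ leaves are stocks, the internal nodes are sectors, and the root $o$ is the market factor. The height of a node is its distance from the leaves. On each day $t$, the factor $Z_o(t)$ is standard normal, and each child $c$ of a node $v$ has

$$Z_c(t)=\rho_cZ_v(t)+\sqrt{1-\rho_c^2}\,\epsilon_c(t).\tag{1}$$

The variables $Z_o(t)$ and $\epsilon_c(t)$ are independent standard normals. We know the tree and observe only the returns

$$r_i(t)=\mu_i+\sigma_iZ_i(t),\qquad 1\le i\le N,\quad 1\le t\le T.$$

The means are arbitrary and the volatilities $\sigma_i>0$ are deterministic.

**Condition 2.1.** *The parameters satisfy the following as $b\to\infty$:*

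1. *$\rho_c=\xi_c\sqrt{\theta/b}$, where $\theta>1$ is fixed and the $\xi_c$ are independent, identically distributed, and independent of $Z_o$ and the $\epsilon_c$;*
2. *their law, which may depend on $b$, has $|\xi|\le\log b$, $\mathbb E\xi^2\le1$, and $\mathbb E\xi^2\to1$;*
3. *$T/b\to\tau\in(0,\infty)$.*

Positive loadings are allowed, including $\xi\equiv1$. We speak of *Gaussian loadings* when $\xi$ is standard normal conditioned on $|\xi|\le\log b$. Expectations $\mathbb E$ include the loadings.

Given the loadings, let $\Sigma$ be the covariance matrix of $r(t)$ and let $\beta=\operatorname{cov}(r(t),Z_o(t))$. The *market portfolio* is $\pi^m\propto\Sigma^{-1}\beta$, the portfolio most correlated with $Z_o$. For a portfolio $\pi\neq0$, write $C(\pi)$ for the correlation of its return with $Z_o$ on a new day, with weights and loadings held fixed. Put $P=C(\pi^m)^2=\beta^*\Sigma^{-1}\beta$. The out-of-sample regression of $\pi$ onto the market portfolio has

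$$R^2(\pi)=C(\pi)^2/P,\tag{2}$$

with $R^2=0$ if $P=0$. If expected excess returns are proportional to $\beta$, then $\pi^m$ is the tangency portfolio and (2) is the fraction of its squared Sharpe ratio earned by $\pi$. Since (2) does not depend on the scale or sign of $\pi$, we normalize portfolios as convenient.

**2.1. Construction of the hierarchical eigenportfolio.** The principal eigenportfolio of a collection of assets holds asset $i$ with weight proportional to $U_i/h_i$. Here $U$ is the top eigenvector of their sample correlation matrix and $h_i$ is the sample standard deviation. Ties are broken uniformly at random. Applied to all $N$ stocks, this gives the vanilla portfolio $\pi^{\rm V}$.

For the hierarchical portfolio, let $\pi_i$ be stock $i$ itself at a leaf. At an internal node $v$, let $\pi_v$ be the principal eigenportfolio of the $b$ portfolios attached to its children. Set $\pi^{\rm H}=\pi_o$. The sector factors are thus standardized at every level, whereas Avellaneda (2020) weights them by their singular values.

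Let $n=T-1$, and identify centered time series isometrically with vectors in $\mathbb R^n$, which we call *paths*. The paths $z_v$ of the factors are distributed as $n$ independent days of (1). Sample correlations are cosines between paths. Scale each $\pi_v$ so that its path $y_v$ is a unit vector. If $Y$ is the $b\times n$ matrix whose rows are the children's paths $y_c$, with top singular value $S$ and top left singular vector $u$, then

$$\pi_v=S^{-1}\sum_cu_c\pi_c ,\tag{3}$$

and $y_v$ is the top right singular vector of $Y$.

**2.2. Tracking the market and the critical window.** Define $\Phi(0)=0$ and

$$\Phi(s)=\frac{(\tau s^2-1)_+}{\tau s(1+s)},\qquad m_0=1,\quad m_{\ell+1}=\Phi(\theta m_\ell),\qquad p_\ell=\Big(\sum_{j=0}^{\ell}\theta^{-j}\Big)^{-1},$$

and let

$$\tau_c=\frac{27\,\theta}{4(\theta-1)^3}.$$

**Theorem 2.1.** *Assume Condition 2.1 and $\tau>\tau_c$. Then*

$$\lim_{b\to\infty}\ \sup_{L\ge1}\ \mathbb E\left|R^2(\pi^{\rm H})-\frac{m_L}{p_L}\right|=0 .$$

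*Proof.* See Appendix B. ∎

A *rule* is any measurable map from the centered returns in the window to a nonzero portfolio. It may depend on the tree, the volatilities, $\theta$, and the law of $\xi$. No limit is placed on its computational cost.

**Theorem 2.2.** *Assume Condition 2.1 with Gaussian loadings. For every $\tau>0$,*

$$\limsup_{b\to\infty}\ \sup_{L\ge1}\ \sup_{\text{rules }\pi}\left(\mathbb ER^2(\pi)-\frac{m_L}{p_L}\right)\le0 .$$

*Proof.* See Appendix C. ∎

**Theorem 2.3.** *Assume parts 1 and 2 of Condition 2.1. There are a constant $K_\theta$ and numbers $\varepsilon_b\to0$ such that, for all large $b$, all $L\ge1$, and all $T\ge5$,*

$$\mathbb ER^2(\pi^{\rm V})\le K_\theta\,\frac{T+\log N}{N^{1-2\log\theta/\log b}}+\varepsilon_b .$$

*In particular, if $T/b\to\tau$, then $\mathbb ER^2(\pi^{\rm V})\to0$ uniformly in $L\ge2$.*

*Proof.* See Appendix D. ∎

On deep trees the first two theorems take an explicit form.

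**Proposition 2.4.** *If $\tau<\tau_c$, then $m_L=0$ for all large $L$. If $\tau>\tau_c$, then $m_L/p_L$ converges as $L\to\infty$ to the largest root $x$ of*

$$x^2(1-x)=\frac{4}{27}\,\frac{\tau_c}{\tau}.\tag{4}$$

*This root increases from $2/3$ to $1$ as $\tau$ increases from $\tau_c$ to infinity.*

*Proof.* The function $\Phi$ is continuous, nondecreasing, and less than one. Hence $m_L$ decreases to the largest fixed point $m_\infty$ of $f(m)=\Phi(\theta m)$. Write $s=\theta m=(\theta-1)x$. When $\tau s^2>1$,

$$\theta\,(f(m)-m)=\frac{\tau(\theta-1)^3x^2(1-x)-\theta}{\tau s(1+s)}.\tag{5}$$

Every positive zero of the numerator has $\tau s^2=\theta/(\theta-1-s)>1$. So the positive fixed points correspond exactly to the positive roots of (4).

The maximum of $x^2(1-x)$ over $x\ge0$ is $4/27$, attained at $2/3$. If $\tau<\tau_c$, then $m_\infty=0$, and this value is reached in finitely many steps because $f$ vanishes near zero. If $\tau>\tau_c$, the claim follows from $p_L\to(\theta-1)/\theta$. ∎

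For example, if $\theta=4$, the critical window is $T=b$, and $T=2b$ gives $R^2\approx0.91$ on deep trees. The factor of a single bottom-level group is already detectable once $T>b/16$. With Gaussian loadings and $1/16<\tau<1$, the lowest sectors can be found, but no rule finds the market on a deep tree.

**Remark 2.1 (main idea of the theorems).** Suppose each child's portfolio has squared correlation $m$ with its own factor. The parent then sees a spike model of strength $\theta m$, and PCA returns squared correlation $\Phi(\theta m)$. The difficulty in Theorem 2.1 is that the portfolios are standardized in sample, so their true variances could drift apart over many levels. We show that these variances concentrate anew at each level.

For Theorem 2.2, we show that all the data below a child tell its parent no more than one Gaussian vector would, up to relative entropy $o(1)$. For such vectors PCA is optimal outside an event of exponentially small probability, which absorbs the total error $o(b)$.

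## 3. Portfolios from the hierarchical tensor.

We recall the construction of Avellaneda et al. (2022). There are $M$ sectors. Let $\tilde y_k$ be the unit path of the principal eigenportfolio of sector $k$, signed so that its weights have positive sum. A stock $i$ in sector $k$, with unit path $y_i$, is represented by the row

$$(\tilde y_k,\dots,\tilde y_k,\ y_i,\ \tilde y_k,\dots,\tilde y_k)\in\mathbb R^{nM},\tag{6}$$

with $y_i$ in position $k$. Up to scale, these rows form the unfolding of their tensor along the stock index. The tensor eigenportfolio $\pi^{\rm T}$ has weights proportional to $U_i/h_i$, where $U$ is the top left singular vector of this matrix.

They observed that $\pi^{\rm T}$ seldom has substantial short positions. The following criterion gives a reason and needs no model.

**Proposition 3.1.** *For any data with $M\ge5$ sectors, if $\tilde y_k\cdot\tilde y_l>2/(M-2)$ for all $k\ne l$, then $\pi^{\rm T}$ is long only.*

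*Proof.* Two rows (6) from the same sector have inner product $y_i\cdot y_j+M-1>0$. Rows from sectors $k\neq l$ have inner product
$$y_i\cdot\tilde y_l+\tilde y_k\cdot y_j+(M-2)\,\tilde y_k\cdot\tilde y_l>0 .$$
The Perron–Frobenius theorem applies to their Gram matrix. ∎

With eleven sectors it suffices that the sector correlations exceed $2/9$, whatever individual stocks do.

Unlike $\pi^{\rm H}$, the tensor uses the fact that stocks in a sector tend to load with the same sign. The next result gives the value of that information.

**Proposition 3.2.** *Assume Condition 2.1 with $L=2$ and $m_2>0$. Suppose that $\mathbb E\xi\to\bar\xi>0$ and that the $\sigma_i$ lie between two positive constants. Put $\tilde m=\theta\bar\xi^2/(1+\theta\bar\xi^2)$. Then, in probability,*

$$R^2(\pi^{\rm H})\to\frac{m_2}{p_2},\qquad R^2(\pi^{\rm T})\to\frac1{p_2}\,\frac{\tilde m\,m_2}{\tilde m\,m_2+m_1(1-m_2)} .$$

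*The second limit is the larger one if and only if $\tau\theta^2(1-\bar\xi^2)<1+\theta\bar\xi^2$.*

*Proof.* See Appendix E. ∎

The proof shows that the tensor asymptotically gives equal standardized weights to the stocks in a sector. This removes estimation error within sectors, but it also ignores the dispersion $1-\bar\xi^2$ of the loadings. The exchange is favorable for short windows. There is no conflict with Theorem 2.2, where $\bar\xi=0$.

## 4. Summary and conclusions.

In a deep Gaussian tree of weak factors with large groups, recursive PCA finds the market once the window exceeds $27\theta b/(4(\theta-1)^3)$ days, to leading order in $b$. For Gaussian loadings no shorter window suffices, and no rule based on centered returns improves on it above the threshold. The vanilla eigenportfolio needs a window that grows almost linearly in the number of stocks. Prior knowledge that the loadings have positive mean can help further, and at two levels the tensor construction makes use of it.

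The weak-factor assumption matters. The top-level sectors of the S&P 500 are strongly correlated, and we do not claim that vanilla PCA fails there. We have not treated unknown trees, unequal groups, or heavy tails, and we do not explain the residual kurtosis reported by Avellaneda et al. (2022).

## Appendix A. Preliminaries.

Throughout, $|\cdot|$ is the Euclidean norm. The letter $K$, and $c$ when it is not an index, denote positive constants that do not depend on $b$ or on the height. We take $b$ so large that $\rho_c^2\le1/2$.

We use the following case of Baik and Silverstein (2006). Take $b$ independent centered Gaussian vectors in $\mathbb R^n$ with covariance $\operatorname{diag}(1+\lambda,1,\dots,1)$, where $\lambda\ge0$ and $n/b\to\tau$. The top eigenvalue of their sample covariance converges to $(1+\lambda)(1+\tau/\lambda)$ if $\lambda>\sqrt\tau$, and to $(1+\sqrt\tau)^2$ otherwise.

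Put $\Lambda(s)=(1+s)(1+1/(\tau s))$ if $\tau s^2>1$, and $\Lambda(s)=(1+\tau^{-1/2})^2$ otherwise. This function is continuously differentiable, and

$$\Phi(s)=(s+1/\tau)\,\Lambda'(s)/\Lambda(s).\tag{7}$$

The next lemma is the standard spike asymptotics with an exponential error bound.

**Lemma A.1.** *Fix $s\ge0$ and $\varepsilon>0$. There are $\delta,c>0$ such that the following holds for large $b$. Let $\alpha\in\mathbb R^b$ satisfy $\big||\alpha|^2-s-1/\tau\big|\le\delta$, and let $G$ be a $b\times(n-1)$ standard Gaussian matrix. With probability at least $1-e^{-cn}$, the singular values $\tilde S_j$ and top right singular vector $\tilde y$ of $\tilde Y=[\alpha,\ G/\sqrt n]$ satisfy*

$$|\tilde S_1^2-\Lambda(s)|\le\varepsilon,\qquad \tilde S_2^2\le\Lambda(0)+\varepsilon,\qquad|\tilde y_1^2-\Phi(s)|\le\varepsilon .$$

*Proof.* The law of $\tilde S_1$ depends on $\alpha$ only through $|\alpha|$, and $\tilde S_1$ is 1-Lipschitz in $\alpha$. Compare with a Gaussian first column whose entries have variance $(1+\tau s)/n$. The quoted result gives $\tilde S_1^2\to\Lambda(s)$ in probability when $|\alpha|^2\to s+1/\tau$. Since $\tilde S_1$ is $n^{-1/2}$-Lipschitz in $G$, Gaussian concentration gives the first claim. The second follows from $\tilde S_2\le\|G\|/\sqrt n$.

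Replacing $\alpha$ by $\sqrt{1+\eta}\,\alpha$ adds $\eta\alpha\alpha^*$ to $\tilde Y\tilde Y^*$. The top left singular vector of $\tilde Y$ satisfies $\tilde u\cdot\alpha=\tilde S_1\tilde y_1$, so the new top eigenvalue is at least $\tilde S_1^2(1+\eta\tilde y_1^2)$. Apply the first claim at $s$ and at $s+\eta(s+1/\tau)$, for small $\eta$ of both signs. By (7), this gives the third claim. If $s=0$, only $\eta>0$ is needed. ∎

**Lemma A.2.** *Let $f:[0,1]\to[0,1]$ be continuous and nondecreasing. Suppose that its iterates $x_\ell$ from $x_0=1$ converge to $x_\infty\in(0,1)$, with $f(x)>x$ just to the left of $x_\infty$ and $f(x)<x$ just to the right. If $\bar x_0=1$ and $\sup_\ell|\bar x_{\ell+1}-f(\bar x_\ell)|\to0$ as $b\to\infty$, then $\sup_\ell|\bar x_\ell-x_\ell|\to0$.*

*Proof.* Convergence holds for each fixed $\ell$. For small $\delta$, $f$ maps $[x_\infty-\delta,x_\infty+\delta]$ into its interior. For large $b$ this interval therefore contains both sequences from some fixed index on. ∎

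**Lemma A.3.** *Under parts 1 and 2 of Condition 2.1, $\sup_L\mathbb E|P-p_L|\to0$. Hence $\mathbb E|R^2(\pi)-C(\pi)^2/p_L|\to0$ uniformly in $L$ and in the random portfolio $\pi$.*

*Proof.* Given the loadings, let $\hat Z_v$ be the conditional mean of $Z_v$ given the same day's returns below $v$, and let $P_v$ be its variance. The $\hat Z_c$ of the children are sufficient for $Z_v$. Given $Z_v$, they are independent normals with means $\rho_cP_cZ_v$ and variances $P_c-\rho_c^2P_c^2$. Thus

$$\frac{P_v}{1-P_v}=\sum_c\frac{\rho_c^2P_c}{1-\rho_c^2P_c}.$$

The summands are independent and $O(b^{-1}\log^2b)$, and $\rho_c$ is independent of $P_c$. The sum is therefore $\theta\,\mathbb EP_c+o(1)$ in $L^2$, uniformly in the height. Apply Lemma A.2 to $p\mapsto\theta p/(1+\theta p)$, whose iterates are the $p_\ell$.

The last claim follows from $|R^2-C^2/p_L|\le|P-p_L|/p_L$ and $p_L\ge1-1/\theta$. ∎

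## Appendix B. Proof of Theorem 2.1.

Choose the sign of each $\pi_v$ so that $q_v=y_v\cdot z_v/|z_v|\ge0$. This changes the final portfolio by at most a sign. Let $V_v$ be the out-of-sample variance of $\pi_v$, and let $A_v$ be its out-of-sample covariance with $Z_v$. Put

$$X_v=V_v/\mathbb EV_v,\qquad a_v=A_v/\sqrt{\mathbb EV_v},$$

so that $a_v^2\le X_v$. With $\varphi(z)=\exp((|z|^2-2n)/8)$, call a height *regular* if its nodes satisfy

$$\mathbb EX_v^2\le2,\qquad\mathbb E[X_v^2\varphi(z_v)]\le b^{-4}.\tag{8}$$

At a leaf, $q=1$, $X=(n-2)/|z|^2$, and $a=\sqrt X$. Since $\mathbb E\varphi^2=(2/e)^{n/2}$, height zero is regular for large $b$.

Fix a node $v$. Write $z=z_v$, and let $\bar V$ be the common mean of its children's $V_c$. By (1) and (3),

$$\frac{A_v}{\sqrt{\bar V}}=\frac1S\sum_cu_c\rho_ca_c,\qquad \frac{V_v}{\bar V}=\frac{\mathcal N(u)^2}{S^2},\tag{9}$$

where $\mathcal N$ is the seminorm given by

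$$\mathcal N(x)^2=\Big(\sum_cx_c\rho_ca_c\Big)^2+\sum_cx_c^2(X_c-\rho_c^2a_c^2).$$

The rows of $Y$ are unit vectors, so $S\ge1$. The triangle and Cauchy–Schwarz inequalities applied to (3) give $V_v\le\sum_cV_c$, and hence

$$(V_v/\bar V)^2\le b\sum_cX_c^2 .\tag{10}$$

Let $\alpha_c=y_c\cdot z/|z|$, and call $\omega_c=(\rho_c,|z_c|,q_c,a_c,X_c,\alpha_c)$ the *record* of child $c$.

**Lemma B.1.**

(a) *Given $z$ and the records, the components of the $y_c$ orthogonal to $z$ have independent uniform directions.*

(b) *For square-integrable $F$ and constants $|x_c|\le1$,*
$$\operatorname{var}\Big(b^{-1}\sum_cx_cF(\omega_c)\Big)\le(1+2\theta)\,\mathbb EF^2/b .$$
*If $F$ is bounded, then $\mathbb E[F(\omega_c)\mid z]$ is Lipschitz in $z$ with constant $\|F\|_\infty\sqrt{2\theta/b}$.*

(c) *For each $c$ we have $z=\rho_cz_c+\sqrt{1-\rho_c^2}\,g'$, where the standard Gaussian vector $g'$, the loading $\rho_c$, and the subtree rooted at $c$ are independent. Hence*

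$$\alpha_c|z|=\rho_cq_c|z_c|+\sqrt{1-\rho_c^2}\,\gamma_c,\tag{11}$$

*with $\gamma_c$ standard normal and independent of $\rho_c$ and that subtree.*

*Proof.* Given $z$, the subtrees are independent. Rotating all paths in one subtree about the axis $z$ preserves its conditional law and its record. This proves (a).

Given $z$, the records are independent and identically distributed, with a law that depends only on $R=|z|$. We can write
$$\mathbb E[F\mid z]=\mathbb E\,\bar F\big(\rho,\ \rho Re_1+\sqrt{1-\rho^2}\,g\big),$$
where $g$ is standard Gaussian and $\bar F$ does not depend on $R$. Differentiating the Gaussian density in $R$ gives $\mathbb E[\bar F\rho g_1/\sqrt{1-\rho^2}]$. The square of this derivative is at most $(2\theta/b)\,\mathbb E[F^2\mid z]$. The Gaussian Poincaré inequality and the conditional variance formula give (b).

Part (c) holds because, given $\rho_c$, the pair $(z,z_c)$ is exchangeable with standard Gaussian marginals. ∎

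**Lemma B.2.** *Along any sequence $b\to\infty$, let the children of $v$ have a regular height, which may depend on $b$. Suppose that*

$$\mathbb Eq_c^2\to m,\qquad\mathbb E[q_ca_c]\to d_1,\qquad\mathbb E[q_c^2X_c]\to d_2,$$

*and that $s=\theta m$ satisfies $\tau s^2>1$. Put*

$$w=1-\frac1{\tau s^2},\qquad k_1=\theta d_1\sqrt{\frac{w}{s+1/\tau}},\qquad k_2=w\,\frac{\theta d_2+1/\tau}{s+1/\tau}+1-w .$$

*Then the height of $v$ is regular for large $b$, and in $L^2$,*

$$q_v\to\sqrt{\Phi(s)},\qquad X_v\to1,\qquad a_v\to k_1\big/\sqrt{k_1^2+k_2}.$$

*Proof.* Call a probability *negligible* if it is at most $\exp(-b^c)$ for some $c>0$. Let $\mathcal F_1$ be generated by $(\rho_1,|z_1|,q_1,a_1,X_1)$.

*Step 1: averages.* On $\{|z_1|^2\le2n\}$, Lemma B.1(c) gives $|z|\ge\sqrt n/2$ except with conditional probability $e^{-cn}$. By (11), on this set,

$$\mathbb E[\alpha_1^4\mid\mathcal F_1]\le Kb^{-2}\log^4b,\qquad \mathbb P(|\alpha_1|>b^{-2/5}\mid\mathcal F_1)\ \text{is negligible}.\tag{12}$$

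The complementary set has exponentially small probability, and $\mathbb E[X_1^2;\ |z_1|^2>2n]\le b^{-4}$ by (8). It follows that each of $b\alpha_c^2$, $b\alpha_c\rho_ca_c$, $b\alpha_c^2X_c$, $b\rho_c^2X_c$, and $X_c$ has second moment $O(\log^4b)$.

Equation (11) also gives $\alpha_c=\rho_cq_c+\gamma_c/\sqrt n+O(b^{-1}\log b)$ in every $L^p$, $p<\infty$. With Hölder's inequality, this determines the limits of the five means. Lemma B.1(b) then yields the $L^2$ limits

$$\begin{gathered}|\alpha|^2\to s+1/\tau,\qquad\sum\alpha_c\rho_ca_c\to\theta d_1,\qquad\sum\alpha_c^2X_c\to\theta d_2+1/\tau,\\ \sum\rho_c^2X_c\to\theta,\qquad b^{-1}\sum X_c\to1 .\end{gathered}\tag{13}$$

*Step 2: a spike model.* Use coordinates whose first axis is $z/|z|$. By Lemma B.1(a), we can write row $c$ of $Y$ as $(\alpha_c,\sqrt{1-\alpha_c^2}\,G_c/|G_c|)$, where $G$ is standard Gaussian and independent of the records. Let $\tilde Y=[\alpha,G/\sqrt n]$.

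The conditional law of $\tilde Y$ is invariant under left rotations that fix $\alpha$. Its top left singular vector is therefore

$$\tilde u=\sqrt W\,\alpha/|\alpha|+\sqrt{1-W}\,\eta,$$

where, given $W$ and the records, $\eta$ is a uniform unit vector orthogonal to $\alpha$. Realize $\eta$ as the normalized projection of a standard Gaussian $g\in\mathbb R^b$ that is independent of $W$ and the records. By Lemma A.1, (7), and (13),

$$W=\tilde S_1^2\tilde y_1^2/|\alpha|^2\to\Lambda'(s)=w\quad\text{in probability.}$$

Choose $\varepsilon$ in Lemma A.1 so small that its conclusions bound $\tilde S_1-\tilde S_2$ and $\tilde y_1^2$ away from zero, and take the corresponding $\delta<s$. Let $\mathcal G$ be the event that these conclusions hold, that $\big||\alpha|^2-s-1/\tau\big|\le\delta$, and that

$$\max_c|\alpha_c|,\qquad\max_c\big||G_c|/\sqrt n-1\big|,\qquad|\eta-g/\sqrt b|$$

are all at most $b^{-2/5}$.

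On $\mathcal G$ we have $\|Y-\tilde Y\|\le Kb^{-2/5}$. The Weyl and Wedin perturbation bounds then give

$$|S-\tilde S_1|+\big|q_v-|\tilde y_1|\big|+|u-\bar u|\le Kb^{-2/5},\qquad\bar u=\sqrt W\frac{\alpha}{|\alpha|}+\sqrt{\frac{1-W}b}\,g .\tag{14}$$

The signs of $u$ and $\bar u$ agree because $u\cdot\alpha=Sq_v\ge0$ and $W$ is bounded below on $\mathcal G$.

*Step 3: the exceptional event.* We claim that $\mathbb P(\mathcal G^c\mid\mathcal F_1)$ is negligible on $\{|z_1|^2\le2n\}$. The conditions involving $G$ and $g$ are handled by Lemma A.1 and Gaussian tails, conditionally on all the records. The variable $\alpha_1$ is handled by (12). It remains to treat

$$\mathcal B=\Big\{\max_{c\ge2}|\alpha_c|>b^{-2/5}\Big\}\cup\Big\{\Big|\sum_{c\ge2}\alpha_c^2-s-1/\tau\Big|>\delta/2\Big\}.$$

Unconditionally, the first event has negligible probability by (12). For the second, consider $\sum_{c\ge2}\min(\alpha_c^2,b^{-4/5})$, whose mean tends to $s+1/\tau$. Given $z$, Hoeffding's inequality bounds the probability of any fixed deviation from its conditional mean by $2\exp(-cb^{3/5})$. That conditional mean is $Kb^{-3/10}$-Lipschitz in $z$ by Lemma B.1(b), so Gaussian concentration gives it the same kind of bound. Thus $\mathbb P(\mathcal B)$ is negligible.

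Given $z$, the event $\mathcal B$ is independent of $\rho_1$ and the first subtree. Given these instead, $z$ has a density with respect to $N(0,I)$ whose second moment is

$$(1-\rho_1^4)^{-n/2}\exp\frac{\rho_1^2|z_1|^2}{1+\rho_1^2}\le\exp(K\log^2b)$$

when $|z_1|^2\le2n$. The Cauchy–Schwarz inequality proves the claim. By (10), symmetry, and (8),

$$\mathbb E[(V_v/\bar V)^2;\mathcal G^c]\le b^2\,\mathbb E[X_1^2;\mathcal G^c]\le b^2\big(2e^{-b^c}+b^{-4}\big)\to0 .\tag{15}$$

*Step 4: the limits.* We have $\mathcal N(x)^2\le|x|^2(1+\theta\log^2b)\max_cX_c$ and $\mathbb E\max_cX_c^2\le2b$. Hence (14) gives

$$\mathbb E[\mathcal N(u-\bar u)^4;\mathcal G]\le Kb^{-3/5}\log^4b\to0 .\tag{16}$$

Since $g$ is independent of the records, the moment bounds of Step 1 show that

$$b^{-1}\sum(g_c^2-1)X_c,\qquad b^{-1/2}\sum g_c\rho_ca_c,\qquad b^{-1/2}\sum g_c\alpha_cX_c$$

all tend to zero in $L^2$. With (13), this gives $\sum\bar u_c\rho_ca_c\to k_1$ and $\sum\bar u_c^2X_c\to k_2$ in probability. As $\rho_c^2a_c^2\le o(1)X_c$, it follows that $\mathcal N(\bar u)^2\to k_1^2+k_2$ in probability.

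On $\mathcal G$,

$$\mathcal N(\bar u)^2\le K\sum_c\big(\rho_c^2+\alpha_c^2+g_c^2/b\big)X_c ,$$

and the right side converges in $L^2$. Therefore $\mathcal N(\bar u)^2\mathbf 1_{\mathcal G}$ converges in $L^2$.

Now combine (9), (14), (15), and (16), using $S\ge1$ and $S^2\to\Lambda(s)$ in probability. We obtain

$$V_v/\bar V\to(k_1^2+k_2)/\Lambda(s)>0\ \text{ in }L^2,\qquad A_v/\sqrt{\bar V}\to k_1/\sqrt{\Lambda(s)}\ \text{ in probability.}$$

Since $a_v^2\le X_v$, these give the stated limits of $X_v$ and $a_v$. The limit of $q_v$ follows from (14) and Lemma A.1.

*Step 5: regularity.* The first bound in (8) follows from $X_v\to1$ in $L^2$. By Lemma B.1(c) and a Gaussian integral, for large $b$,

$$\mathbb E[\varphi(z)\mid\mathcal F_1]\le e^{-n/4}(4/3)^{n/2}e^{\rho_1^2|z_1|^2/6}\le e^{-n/20}\big(1+\varphi(z_1)\big).$$

Then (10) and (8) give $\mathbb E[(V_v/\bar V)^2\varphi(z)]\le3b^2e^{-n/20}$. As $\mathbb EV_v/\bar V$ has a positive limit, the second bound in (8) follows. ∎

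We can now prove the theorem. Let $\bar m_\ell=\mathbb Eq^2$ and $\bar a_\ell=\mathbb Ea$ at height $\ell$, and let $f(m)=\Phi(\theta m)$. Since $\tau>\tau_c$, equation (5) shows that $f$ satisfies the hypotheses of Lemma A.2. Fix $m^-\in(0,m_\infty)$ with $f(m^-)>m^-$. In particular, $\tau(\theta m^-)^2>1$.

The three expectations in Lemma B.2 are bounded, so they converge along subsequences. The lemma therefore provides numbers $\varepsilon_b\to0$, independent of $\ell$, with the following property for large $b$. If height $\ell$ is regular and $\bar m_\ell\ge m^-$, then:

- height $\ell+1$ is regular;
- $|\bar m_{\ell+1}-f(\bar m_\ell)|\le\varepsilon_b$;
- the variances of $q$, $a$, and $X$ at height $\ell+1$ are at most $\varepsilon_b$.

Once $\varepsilon_b<f(m^-)-m^-$, induction shows that these conclusions hold at every height. The variances at height zero also tend to zero. Lemma A.2 gives $\sup_\ell|\bar m_\ell-m_\ell|\to0$.

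Apply Lemma B.2 once more, along any sequence of heights with $\bar m_\ell\to m$ and $\bar a_\ell\to a$. Since the variances vanish, $d_1=a\sqrt m$ and $d_2=m$. Thus

$$k_2=1,\qquad k_1^2=\frac{a^2}{m}\,\frac{\tau s^2-1}{\tau s+1}=\frac{a^2}{m}\,\frac{f(m)}{1-f(m)} .\tag{17}$$

It follows that $t_\ell=\bar m_\ell/\bar a_\ell^2$ satisfies

$$t_{\ell+1}-1=\big(1-f(\bar m_\ell)\big)(t_\ell-1)+o(1),$$

uniformly over the heights with $t_\ell\le2$. Here $t_0\to1$ and $1-f(\bar m_\ell)\le1-m^-$. By induction, $\sup_\ell|t_\ell-1|\to0$.

Finally, $C(\pi^{\rm H})^2=a_o^2/X_o$ lies in $[0,1]$, so $\sup_L\mathbb E|C(\pi^{\rm H})^2-m_L|\to0$. Lemma A.3 completes the proof. ∎

## Appendix C. Proof of Theorem 2.2.

In the two lemmas below, $n$ is any path length with $n/b\to\tau$. We write $I$ for mutual information and $\mathrm{KL}$ for relative entropy.

**Lemma C.1.** *Fix $s\ge0$ and $\varepsilon>0$. Let $z$ be standard Gaussian in $\mathbb R^n$. Given $z$, let $H$ have $b$ independent centered Gaussian rows with covariance $\mathrm{Id}+(s/b)zz^*$. There is $c>0$ such that, for large $b$, every unit vector $\hat y$ computed from $H$ and independent randomness satisfies*

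$$\mathbb P\big((\hat y\cdot z)^2/|z|^2>\Phi(s)+\varepsilon\big)\le e^{-cn}.$$

*Proof.* Put $\zeta=z/|z|$, and let $y$ be the top right singular vector of $H$. Given $H$ and $|z|$, the density of $\zeta$ on the sphere is proportional to $\exp(\zeta^*B\zeta)$, where $B$ is a nonnegative multiple of $H^*H$.

The integral $\mathcal J(B)=\int\exp(\zeta^*B\zeta)\,d\zeta$ is a symmetric convex function of the eigenvalues of $B$, so it is monotone under majorization. For $t\ge0$, Ky Fan's inequality shows that the eigenvalues of $B+t\hat y\hat y^*$ are majorized by those of $B+tyy^*$. Hence $\mathcal J(B+t\hat y\hat y^*)\le\mathcal J(B+tyy^*)$. Dividing by $\mathcal J(B)$ and averaging gives

$$\mathbb E\exp\big(t(\hat y\cdot\zeta)^2\big)\le\mathbb E\exp\big(t(y\cdot\zeta)^2\big).\tag{18}$$

In coordinates with first axis $\zeta$, the matrix $H/\sqrt n$ has the form in Lemma A.1, with $|\alpha|^2=(1+s|z|^2/b)\chi_b^2/n$. This quantity concentrates exponentially at $s+1/\tau$. So for some $c_1>0$, we have $(y\cdot\zeta)^2\le\Phi(s)+\varepsilon/2$ except with probability $e^{-c_1n}$.

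For $t=c_1n$, the right side of (18) is then at most $2\exp(t(\Phi(s)+\varepsilon/2))$. Markov's inequality finishes the proof. ∎

The next lemma allows the estimator a small amount of extra information, which is what makes the induction close. The device of adding a weak side channel is borrowed from the analysis of mean-field inference problems; see Montanari (2008).

We use the identity of Guo, Shamai, and Verdú (2005). If $x$ is square integrable and $g$ is an independent standard Gaussian vector, then

$$\frac{d}{dt}I(x;\sqrt t\,x+g)=\frac12\,\mathbb E\big|x-\mathbb E[x\mid\sqrt t\,x+g]\big|^2 .\tag{19}$$

**Lemma C.2.** *Assume Gaussian loadings and fix $\ell$. Let $z$ be the path of a node of height $\ell$, and let $D$ be the paths of the leaves below it. If $\hat y$ is a random unit vector with $I(z;\hat y\mid D)=o(n)$, then*

$$\mathbb E\big(|\hat y\cdot z|/\sqrt n-\sqrt{m_\ell}\big)_+^2\to0 .$$

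*Proof.* For $\ell=0$ this follows from $|\hat y\cdot z|\le|z|$. Assume the claim at height $\ell$, write $m=m_\ell$, and consider a node of height $\ell+1$.

*Step 1: side information.* For each child $c$, adjoin to its data $D_c$ the observation $\sqrt t\,z_c+g_c$, with fresh Gaussian noise. Call the result $\tilde D_c$. Put

$$\bar z_c=\mathbb E[z_c\mid\tilde D_c],\qquad\psi(t)=\mathbb E|\bar z_c|^2/n .$$

The function $\psi$ is nondecreasing with values in $[0,1]$. Let $\delta=O(b^{-1}\log^2b)$ be the largest possible value of $\rho^2/(1-\rho^2)$. Among the multiples of $\delta$ in $[0,n^{-1/2}]$ there is a $t$ with

$$\psi(t+\delta)-\psi(t)\le\delta\sqrt n=o(1).$$

Fix this $t$. The added observation carries at most $nt/2=o(n)$ nats about $z_c$. The induction hypothesis therefore applies to the direction $\zeta_c$ of $\bar z_c$, chosen arbitrarily if $\bar z_c=0$. Since $|\bar z_c|=\mathbb E[\zeta_c\cdot z_c\mid\tilde D_c]$, Jensen's inequality gives

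$$\mathbb E\big(|\bar z_c|/\sqrt n-\kappa_c\big)^2\to0,\qquad\kappa_c=\min\big(|\bar z_c|/\sqrt n,\ \sqrt m\big).\tag{20}$$

*Step 2: information about the parent.* Given $\rho_c=\rho$, the path $z$ is a Gaussian observation of $z_c$ with signal-to-noise ratio $\lambda=\rho^2/(1-\rho^2)\le\delta$. It is conditionally independent of $\tilde D_c$ given $z_c$. Signal-to-noise ratios of independent Gaussian observations add. So (19), applied conditionally on $\tilde D_c$, gives for this fixed $\rho$

$$\begin{aligned}I(z;\tilde D_c)&=I(z;z_c)-I(z;z_c\mid\tilde D_c)\\&\le\frac{n\lambda}2-\frac n2\int_0^\lambda\big(1-\psi(t+r)\big)\,dr\le\frac{n\lambda}2\,\psi(t+\delta).\end{aligned}$$

Averaging over $\rho$,

$$I(z;\tilde D_c\mid\rho_c)\le\tfrac12\theta\tau\,\psi(t)+o(1).\tag{21}$$

*Step 3: a Gaussian substitute.* Write $\mathbb P$ for the true law. Under $\mathbb P$, the data $\tilde D_c$ are independent of $\rho_c$, and the law of $\bar z_c$ is rotation invariant. Define another law $\mathbb Q$ for $\tilde D_c$ given $(z,\rho_c)$ as follows.

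1. Draw $|\bar z_c|$ from its true marginal law. This determines $\kappa_c$.
2. Give $\bar z_c$ the direction of $\rho_c\kappa_cz+g$, with $g$ standard Gaussian.
3. Draw $\tilde D_c$ from its true conditional law given $\bar z_c$.

The density of this law with respect to the true marginal law of $\tilde D_c$ is

$$\mathcal L=\mathbb E_\chi\exp\big(\rho_c\kappa_c\,\chi\,z\cdot\zeta_c-\tfrac12\rho_c^2\kappa_c^2|z|^2\big),$$

where $\chi$ is the length of a standard Gaussian vector in $\mathbb R^n$.

Apply Jensen's inequality in $\chi$. We have $\mathbb E\chi/\sqrt n\to1$. Under $\mathbb P$, we also have $\mathbb E[z\mid\tilde D_c,\rho_c]=\rho_c\bar z_c$, and $|z|^2/n\to1$ in $L^1$ conditionally on $\rho_c$. Therefore

$$\mathbb E\log\mathcal L\ge\theta\tau\,\mathbb E\big[\kappa_c|\bar z_c|/\sqrt n-\tfrac12\kappa_c^2\big]-o(1).$$

The average relative entropy of the true conditional law of $\tilde D_c$ with respect to its substitute is $I(z;\tilde D_c\mid\rho_c)-\mathbb E\log\mathcal L$. By (21) and (20), it is at most

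$$\tfrac12\theta\tau\,\mathbb E\big(|\bar z_c|/\sqrt n-\kappa_c\big)^2+o(1)=o(1).$$

Under $\mathbb Q$, let $z$ be standard Gaussian, let the $\rho_c$ be independent $N(0,\theta/b)$, and generate the children independently as above. Removing the truncation of $\xi$ costs $o(1)$ in relative entropy per child. With $\tilde D=(\tilde D_c)_c$, the chain rule gives

$$\mathrm{KL}\big(\mathbb P_{z,\tilde D}\,\|\,\mathbb Q_{z,\tilde D}\big)=o(b)=o(n).\tag{22}$$

*Step 4: change of measure.* Under $\mathbb Q$, the data $\tilde D$ can be generated from the vectors $H_c=\rho_c\sqrt m\,z+g_c'$ and independent randomness. Indeed,
$$(\kappa_c/\sqrt m)H_c+\sqrt{1-\kappa_c^2/m}\;g_c''$$
has the law of $\rho_c\kappa_cz+g$, where $g_c'$ and $g_c''$ are independent standard Gaussian vectors. If $m=0$, use $g_c''$ alone. The $H_c$ are the rows in Lemma C.1 with $s=\theta m$.

Only the joint law of $(z,D,\hat y)$ matters. So under $\mathbb P$ we may take $\hat y$ conditionally independent of the side information given $(z,D)$. Then

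$$I(z;\hat y\mid\tilde D)\le I(z,\tilde D;\hat y\mid D)=I(z;\hat y\mid D)=o(n).$$

Under $\mathbb Q$, draw $\hat y$ from its $\mathbb P$-conditional law given $\tilde D$. The relative entropy between the two laws of $(z,\tilde D,\hat y)$ is (22) plus $I(z;\hat y\mid\tilde D)$, which is $o(n)$.

By Lemma C.1, the event $\mathcal A=\{(\hat y\cdot z)^2/|z|^2>m_{\ell+1}+\varepsilon\}$ has $\mathbb Q(\mathcal A)\le e^{-cn}$. Consequently,

$$\mathbb P(\mathcal A)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal A))}\to0 .$$

Since $\varepsilon$ is arbitrary and $|z|^2/n\to1$ in $L^1$, the claim holds at height $\ell+1$. ∎

It remains to pass from estimating a path to tracking out of sample. A rule can be viewed as a function of $n=T-1$ independent days of mean-zero returns. Fix $\ell$ and an integer $J\ge2$, and take any sequence of rules on trees of depths $L\ge\ell$.

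Generate $J$ blocks of $j=\lceil n/(J-1)\rceil$ days, all with the same loadings. Let $z\in\mathbb R^{Jj}$ be the root path, with blocks $z^{(k)}$. For each $k$, apply the rule to $n$ days outside block $k$. Let $C_k$ be the out-of-sample correlation of the resulting portfolio with $Z_o$, and let $y^{(k)}$ be its unit path on block $k$. Given the loadings, that block is independent of the portfolio, so

$$y^{(k)}\cdot z^{(k)}/\sqrt j=C_k+o(1)\quad\text{in }L^2 .$$

Round the entries of $\mathbf C=(C_k)$ to the nearest multiples of $1/J$, obtaining $\tilde{\mathbf C}$. Let $\hat y$ have blocks $\tilde C_ky^{(k)}/|\tilde{\mathbf C}|$, or be a fixed unit vector if $\tilde{\mathbf C}=0$. When $\tilde{\mathbf C}\neq0$, we have $\tilde{\mathbf C}\cdot\mathbf C/|\tilde{\mathbf C}|\ge|\mathbf C|-2|\mathbf C-\tilde{\mathbf C}|$. In either case,

$$\frac{|\mathbf C|}{\sqrt J}\le\frac{|\hat y\cdot z|}{\sqrt{Jj}}+\frac1J+o(1),$$

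with the error measured in $L^2$.

Let $D$ be the paths of the nodes at distance $\ell$ from the root. The pair $(z,D)$ has the law in Lemma C.2, with $\tau$ replaced by $\tau'=\tau J/(J-1)$. The stock returns are conditionally independent of $z$ given $D$, and $\hat y$ is a function of these returns and $\tilde{\mathbf C}$. Thus $I(z;\hat y\mid D)\le J\log(2J+1)$.

Each $C_k$ has the law of $C(\pi)$, so the lemma gives

$$\limsup_b\big(\mathbb EC(\pi)^2\big)^{1/2}\le\sqrt{m_\ell(\tau')}+1/J .$$

Let $J\to\infty$. As $m_\ell$ is continuous in $\tau$, we get $\limsup_b\mathbb EC(\pi)^2\le m_\ell$.

Any sequence of depths has a subsequence that is constant or tends to infinity. In the first case take $\ell=L$. In the second let $\ell\to\infty$ and use $m_L\to m_\infty$. Lemma A.3 completes the proof. ∎

## Appendix D. Proof of Theorem 2.3.

We may take $\sigma_i=1$. Let $(S,U,y)$ be the top singular triple of the matrix with rows $z_i/|z_i|$. Its squared Frobenius norm is $N$, so $S^2\ge N/n$. The weights $\pi_i=U_i/|z_i|$ satisfy

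$$\beta\cdot\pi=\frac{y\cdot\Xi}{S},\qquad\Xi=\sum_i\beta_i\frac{z_i}{|z_i|^2}.$$

The noise at the leaves gives $\pi^*\Sigma\pi\ge\frac12|\pi|^2\ge1/(2\max_i|z_i|^2)$. Therefore

$$C(\pi^{\rm V})^2\le\frac{2n}N\,\max_i|z_i|^2\,|\Xi|^2 .\tag{23}$$

Under the standard Gaussian law, $x/|x|^2$ has mean zero and mean square length $1/(n-2)$. Its Hermite expansion shows that, given the loadings,

$$\left|\mathbb E\frac{z_i\cdot z_j}{|z_i|^2|z_j|^2}\right|\le\frac{|\Sigma_{ij}|}{n-2}.$$

Suppose the last common ancestor of $i$ and $j$ is at distance $k$ from the root. Then $\beta_i\beta_j\Sigma_{ij}$ is the product of $\rho_c^2$ over $2L-k$ distinct edges, and there are at most $b^{2L-k}$ such pairs. Hence

$$\mathbb E|\Xi|^2\le\frac1{n-2}\sum_{k=0}^L\theta^{2L-k}\le\frac{\theta^{2L+1}}{(\theta-1)(n-2)} .$$

A chi-square tail bound gives $\max_i|z_i|^2\le2n+8\log N$ except with probability at most $1/N$. Since $C^2\le1$, (23) yields
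$$\mathbb EC(\pi^{\rm V})^2\le K_\theta(T+\log N)\,\theta^{2L}/N .$$
Now use $\theta^{2L}=N^{2\log\theta/\log b}$ and Lemma A.3. ∎

## Appendix E. Proof of Proposition 3.2.

Since $m_2>0$, Lemma B.2 applies first at the sectors and then at the root. By (17), $a_k\to\sqrt{m_1}$ at the sectors and $C(\pi^{\rm H})^2\to m_2$.

Let $u$ be the singular vector at the root. Step 4 of Lemma B.2 gives $(\sum_ku_k\rho_ka_k)^2\to m_2/(1-m_2)$. Also $\sum_k\rho_k^2(a_k-\sqrt{m_1})^2\to0$ in mean. Together with (14), these give, in probability,

$$\Big(\sum_ku_k\rho_k\Big)^2\to\frac{m_2}{m_1(1-m_2)},\qquad\max_k|u_k|\to0 .\tag{24}$$

We next compare the two sign conventions. Write $\tilde y_k=s_ky_k$ with $s_k=\pm1$. Apply (14) within sector $k$. Outside an event of negligible probability, $\sqrt{n/b}$ times the sum of the weights of $\pi_k$ equals

$$\frac{\sqrt W}{|\alpha|}\,b^{-1/2}\sum_i\frac{\alpha_i}{\sigma_i}+\sqrt{1-W}\;b^{-1}\sum_i\frac{g_i}{\sigma_i}+O(b^{-2/5}),$$

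and $\sqrt W/|\alpha|$ is bounded below. The first normalized sum has mean bounded below by a positive constant, because $\sqrt b\,\mathbb E\alpha_i\to\sqrt\theta\,\bar\xi$. Its variance is $O(1/b)$ by Lemma B.1(b). The second is centered with variance $O(1/b)$. Thus $\mathbb P(s_k=-1)=O(1/b)$, and the number of such sectors is bounded in probability.

Replace $y_i$ by $\tilde y_k$ in every row (6). The change is block diagonal, with $b$ rows of length at most two in each block, so its norm is at most $2\sqrt b$. The nonzero singular values of the new matrix are $b$ times those of $Y$ at the root. Its top left singular vector has entries $s_ku_k/\sqrt b$ on sector $k$.

With probability tending to one, the top singular gap of the new matrix is of order $b$. Wedin's bound, (24), and $\max_i\big||z_i|/\sqrt n-1\big|\to0$ therefore show that, up to an overall sign, the standardized weight vector $(U_i\sqrt n/|z_i|)_i$ is within $o(1)$ in Euclidean norm of the vector with entries $u_k/\sqrt b$.

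The population correlation matrix has norm at most
$$1+\Big(\max_k\sum_{i\in k}\rho_i^2\Big)\Big(1+\sum_k\rho_k^2\Big),$$
which is bounded in probability by Hoeffding's inequality. We may therefore compute $C(\pi^{\rm T})$ from the return $\sum_ku_k\,b^{-1/2}\sum_{i\in k}Z_i$.

Again by Hoeffding's inequality, uniformly in $k$, the variable $b^{-1/2}\sum_{i\in k}Z_i$ has variance $1+\theta\bar\xi^2+o(1)$ and covariance $\sqrt\theta\,\bar\xi+o(1)$ with $Z_k$. As in (9),

$$C(\pi^{\rm T})^2=\frac{\tilde m\,(\sum_ku_k\rho_k)^2}{1+\tilde m\,(\sum_ku_k\rho_k)^2}+o(1).$$

The stated limits follow from (24) and Lemma A.3. The tensor's limit is the larger one exactly when $\tilde m>m_1$, that is, when $\theta\bar\xi^2>(\tau\theta^2-1)/(\tau\theta+1)$. This rearranges to the stated inequality. ∎
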